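# One Accepted Update Can Lock a Skill Bank: Repair under Cosine Retrieval Costs $K^{\Theta(d)}$ Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A validation gate keeps a self-evolving agent from getting worse. It says nothing about whether the agent's skill bank ends near the best bank. We study this question for append-only banks with embedding retrieval in dimension $d$, and show that the answer turns on whether keys are normalized.

Under cosine retrieval, one correctly accepted update can be almost impossible to undo. In our first example a bank of fewer than $3d$ items solves nearly every task. Once a single item keyed by its source task has been accepted, reaching 90% takes $2^{\Omega(d)}$ items. More generally, under top-$k$ retrieval and bounded task density, matching the best $K$-item bank takes $K^{\Theta(d)}$ appended items in the worst case. With unnormalized keys, $2K$ items suffice. The lower bound comes from an exponential separation between cosine and inner-product retrieval that holds even for uniformly distributed tasks.

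We also determine when proposals of bounded size avoid local optima under top-1 retrieval. With unnormalized keys the threshold is exactly $d$ items. With normalized keys no finite size suffices.

## 1 Introduction

An agent with frozen weights can improve by storing skills and retrieving them for later tasks. In VALVE, Wang et al. (2026a) organize this as a loop. An extractor proposes a few items, a validation gate accepts or rejects them jointly, and a fixed retriever ranks the stored items for each new task. Accepted items are never removed. The stated goal is a bank that maximizes expected solve probability.

The theory of Wang et al. concerns stability. The loop accepts finitely many updates, the loss from each is bounded, and gain and drawdown can be certified. These guarantees also hold for a bank that stops far below the optimum. So the question raised by their objective remains: *when the gate stops accepting, how good is the bank?*

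One might expect poor stopping points to come from noisy validation or a weak extractor. We give the agent an exact gate and an extractor that knows the task distribution and chooses keys freely. An obstruction remains, and it comes from the retriever. An accepted item keeps competing for the retrieval slots, so later items must match tasks better than it does. Under cosine similarity this restricts where their keys can lie. In turn, it restricts which boundaries between skills the bank can draw.

Our contributions are:

- **Irreversible acceptance.** One beneficial item can raise the bank size needed for high performance from linear to exponential in $d$ (Theorem 1). The bound covers every later extension, so better validation or a tolerance for drawdown cannot avoid it.

- **An exponential cost of normalization.** For uniform tasks, a $K$-item inner-product bank can require $K^{\Omega(d)}$ cosine items to imitate, even on a small fraction of tasks and with top-$k$ retrieval (Theorem 2).

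- **Proposal sizing.** For a stopped bank to be guaranteed competitive with the best $K$-item bank, proposals must be allowed $K^{\Theta(d)}$ items under cosine retrieval, against at most $2K$ under inner-product retrieval (Corollary 1). With unnormalized keys and top-1 retrieval, greedy $d$-item proposals converge to the global optimum without drawdown (Theorem 4).

## 2 Related Work

**Gates and monotone evolution.** The Ladder and its randomized version control overfitting to a reused holdout (Blum and Hardt, 2015; Hardt, 2017). Recent work develops acceptance tests for self-evolving agents (Shawn, 2026; Sun et al., 2026; Wang et al., 2026b). These results concern whether a verdict is correct, and all verdicts in our examples are correct. A recent analysis of skill editing separates capacity, statistical and optimization error (arXiv:2612.48676). We show that an accepted update can itself destroy capacity. Improvement without drawdown has also been studied in Valiant's (2009) model of evolution (Kanade et al., 2010; Feldman, 2011), where a mutation may replace the whole hypothesis.

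**Nearest-neighbor representations and retrieval.** Under top-1 retrieval a cosine bank is a labelled spherical Voronoi diagram. An inner-product bank is the analogue of a power diagram (Aurenhammer, 1987). Salzberg et al. (1995) study how many prototypes represent a geometric concept, and Bishop (2016) gives a polynomial bound for planar subdivisions. Hajnal et al. (2022) and DiCicco et al. (2025) study prototype complexity of Boolean functions. Gottlieb et al. (2024) show that multiplicative distance weights can greatly reduce the number of prototypes selected from a sample. Weller et al. (2025) prove limits on embedding retrieval that come from the dimension.

The closest result points the other way. Inner-product search reduces to cosine search, with no additional items, if every query is padded with a zero coordinate (Bachrach et al., 2014; Neyshabur and Srebro, 2015). Theorem 2 shows that without this coordinate even a rough simulation can need $K^{\Omega(d)}$ items. We know of no earlier separation of this kind, and no earlier bound on the cost of keeping an accepted key.

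**Techniques.** Lemma 1 is the classical star-shapedness of Voronoi regions. Lemma 3 is an isolation statement in the spirit of Mulmuley et al. (1987), proved by a Gaussian perturbation of the kind studied by Chatterjee (2014). Theorem 4(a) parallels the consistency of greedy trees with rectangular cuts (Devroye et al., 1996, Chapter 20).

## 3 What Validation-Gated Evolution Can Reach

We set up the model, state the lower bounds, and then derive the proposal sizes that guarantee a good bank. All proofs are in Appendix A.

### 3.1 Problem setup

**Tasks and banks.** A task is a nonzero vector $x\in\mathbb R^d$, of which only the direction matters. An *item* $(z,\alpha)$ has a key $z\in\mathbb R^d$ and a skill $\alpha$ from a finite set. A *bank* $\mathcal B$ is a finite list of items. In a *cosine bank* all keys are unit vectors. In an *inner-product bank* they are arbitrary.

**Retrieve.** Items are ranked by $\langle z,x\rangle$, with ties going to the older item. The context $R(x,\mathcal B)$ is the ordered list of skills of the top $k$ items, or of all items if there are fewer. The frozen solver succeeds with probability $q(x,c)\in[0,1]$ in context $c$. The objective is
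$$F(\mathcal B)=\mathbb E_{x\sim\mathcal D}\,q\big(x,R(x,\mathcal B)\big).$$
We call $(\mathcal D,q)$ an *environment*. A task *requires* a skill if $q=1$ when that skill is in the context and $q=0$ otherwise.

**Extract and Validate.** A proposal $P$ is any finite list of items of the same kind as the bank. It is appended if its gain $F(\mathcal B\cup P)-F(\mathcal B)$ is at least the margin $\rho>0$. A bank is *$b$-stationary* if every proposal of at most $b$ items is rejected.

**Assumption 1 (Task density).** The direction of $x\sim\mathcal D$ has a density with respect to the uniform probability measure on the sphere.

All our examples satisfy this assumption.

### 3.2 Irreversible acceptance

The first example has two skills and a nearly optimal bank of linear size.

**Theorem 1 (One item locks the bank).** *Let $d\ge4$, $n=d-3$, $k=1$ and $0<\varepsilon<1$. There is an environment in which each task requires one of two skills, any two tasks have cosine similarity at least $0.86$, and the following hold.*

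*(a) Some cosine bank of $3n$ items has $F\ge1-\varepsilon$.*

*(b) The empty bank has $F=0$, and every one-item bank has $F=1/2$.*

*(c) If a cosine bank of $N$ items contains a key with cosine similarity at least $0.8$ to every task, then*
$$F\le\frac34+\varepsilon+\sqrt{\frac{\ln N}{8n}}.$$

Suppose the first proposal is a single item keyed by the embedding of its source task. It gains 50 points, so the gate accepts it. Part (c) then applies to every later bank.

For example, take $d=1024$ and $\varepsilon=0.005$. A bank of 3,063 items solves 99.5% of tasks. After that first acceptance, a bank of $10^9$ items solves at most 81%, and reaching 90% takes more than $10^{74}$ items.

The next theorem allows top-$k$ retrieval and a gap close to one.

**Theorem 2 (The cost of normalization).** *Let $d\ge4$, let $L\ge\max\{200,k,d+1\}$ be an integer, and put $K=L^{56}$.*

*(a) Let tasks be uniform on the sphere. Required skills can be assigned so that an inner-product bank of $K$ items ranks the required skill first with probability at least $1-1/L$, while every cosine bank of $N$ items has*
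$$F\le 9/L+NL^{1-d}.$$

*(b) Let tasks be uniform on the quarter sphere $\{x_1>|x_d|\}$. Required skills can be assigned so that a cosine bank of $K$ items ranks the required skill first with probability at least $1-1/L$, while every cosine bank of $N$ items, $k$ of which have key $e_1$, has*
$$F\le 44/L+4NL^{2-d}.$$

In part (b), $e_1$ is the direction of the mean task, which is a natural key for general advice.

Two simple modifications of the bank do not avoid part (a). Storing $s$ skills per item amounts to replacing $(k,N)$ by $(ks,Ns)$. Adding to the cosine score a priority with $p$ possible values only multiplies the term $9/L$ by $p$, because a retrieved item is in the top $k$ of its own priority class.

### 3.3 Repair and proposal sizing

The following bounds hold for every solver.

**Theorem 3 (Repair).** *Let $\mathcal B^\star$ be a bank of either kind with $K\ge k$ items, let $\mathcal B$ have $N$ items, and let $0<\varepsilon<1$. Some proposal $P$ has $F(\mathcal B\cup P)\ge F(\mathcal B^\star)-\varepsilon$ and the following size.*

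*(a) For inner-product banks, $|P|=2K$.*

*(b) For cosine banks, if $d\ge3$ and the task density is at most $\Lambda$, then $|P|\le k\big[(3\Lambda K^2\sqrt d/\varepsilon)^d+2N\big]$.*

Fix a kind of bank, and let $\mathrm{OPT}_K$ be the supremum of $F$ over banks of that kind with between $k$ and $K$ items. Let $b^\star$ be the least $b$ with the following property: in every environment with task density at most $4$, every $b$-stationary bank of at most $K$ items has $F\ge\mathrm{OPT}_K-2\rho$.

**Corollary 1 (Proposal sizing).** *Let $d\ge5$, $\rho\le1/10$, and $K=L^{56}$ for an integer $L\ge\max\{k,d+1,100/\rho\}$. For inner-product banks, $b^\star\le2K$. For cosine banks,*
$$K^{(d-4)/56}<b^\star\le K^{3d}.$$
*The lower bound is witnessed by a bank reached from the empty bank in one accepted update, with $F=2\rho$ and $\mathrm{OPT}_K\ge1-1/L$.*

Finally, we fix the proposal size and let the gate accept any positive gain. For $k=1$ put $F^\star=\mathbb E\max_\alpha q(x,\alpha)$, the value of always retrieving the best skill.

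**Theorem 4 (Bounded proposals).** *Let $k=1$ and $d\ge3$.*

*(a) Start from any nonempty inner-product bank. In each round append a proposal of at most $d$ items whose gain is at least half the supremum over such proposals. Then $F$ never decreases and converges to $F^\star$.*

*(b) In some environment, an inner-product bank with $F<F^\star$ is improved by no proposal of at most $d-1$ items.*

*(c) For every $b$ there is an environment in which a cosine bank with $F<F^\star$ is improved by no proposal of at most $b$ items.*

## 4 Conclusion

A gate measures what an update gains now. In an append-only cosine bank, the update also limits what later updates can gain, and the limit can last for exponentially many items. Stability certificates do not detect this. The exponential repair cost disappears if keys may have arbitrary length, or if a proposal may delete items.

These are worst-case results. The examples separate skills by very small margins, and the constants in the exponent of Corollary 1 do not match. The retriever implemented in VALVE adds lexical and importance terms to cosine similarity, and we do not claim that its runs were locked in this way. Whether the effect occurs on natural task distributions is an empirical question.

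## Appendix A: Proofs

### A.1 Elementary facts

**Lemma 1 (Sliding).** *In a cosine bank, if an item with key $z$ is retrieved at $x$, then it is retrieved at $x+\lambda z$ for every $\lambda\ge0$.*

*Proof.* Its lead over any other key $z'$ increases by $\lambda(1-\langle z,z'\rangle)\ge0$, and the order used for ties is fixed. ∎

This is the property that unnormalized keys lack.

**Lemma 2 (Lifting).** *Let $u_1,\dots,u_K\in\mathbb R^{d-1}$ and write $x=(y,w)\in\mathbb R^{d-1}\times\mathbb R$. As $\beta\downarrow0$, with probability tending to one, the unit keys $(\beta u_i,\sqrt{1-\beta^2|u_i|^2})$ are ranked at $x$ as the $u_i$ are ranked at $y$.*

*Proof.* The scores are $w+\beta\langle u_i,y\rangle+O(\beta^2|w|)$. By Assumption 1, distinct vectors $u_i$ almost surely give distinct values $\langle u_i,y\rangle$. For such $x$ the rankings agree for all small $\beta$. ∎

Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge3$. For a unit vector $u$ and $0<t\le1$ we use the standard bounds
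$$\Pr\big(|\langle\theta,u\rangle|\le t\big)\le t\sqrt n,\qquad \Pr\big(\sin\angle(\theta,u)\le t\big)\le t^{\,n-1}.\tag{1}$$
The first holds because $\langle\theta,u\rangle$ has density at most $\sqrt{n/2\pi}$. The second holds because each of the two caps has area at most that of a hemisphere of radius $t$.

### A.2 Proof of Theorem 1

**The environment.** Name the basis vectors $e_1,\dots,e_n,e_h,e_t,e_w$, and set
$$a=\frac1{8\sqrt n},\qquad \kappa=\frac{a^2}{16n},\qquad s=\frac{\kappa}{32n},\qquad \eta=\frac{\varepsilon as}{5d}.$$
For $\sigma\in\{\pm1\}^n$ and $i\in\{1,\dots,n\}$ define a vertex, a center and a normal:
$$v_\sigma=e_h+2a\sum_j\sigma_je_j,\qquad c_{\sigma,i}=v_\sigma-a\sigma_ie_i+i\kappa e_t,\qquad \nu=\nu_{\sigma,i}=\sigma_ie_i-ae_h.$$
Note that $\langle\nu,c_{\sigma,i}\rangle=0$. To draw a task, choose $(\sigma,i)$ uniformly and then choose $x$ uniformly from the cylinder
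$$C_{\sigma,i}=\{c_{\sigma,i}+\xi+r\nu/|\nu| \;:\; \xi\perp\nu,\ |\xi|\le s,\ |r|\le\eta\}.$$
The upper half, $r>0$, requires skill $\mathsf A$. The lower half requires skill $\mathsf B$. This gives (b).

Every $x\in C_{\sigma,i}$ has $|x-c_{\sigma,i}|\le2s$, and $n\kappa+2s\le a^2/8$. Hence
$$|x-e_h|\le0.26,\qquad |x|\ge0.99.\tag{2}$$
Any two tasks therefore have cosine similarity at least $1-2(0.26)^2>0.86$.

**Part (a).** Put $\phi_j=(j/\kappa)e_t-(j^2/2)e_h$. For each $j\le n$ take the key $\phi_j$ with skill $\mathsf B$ and the two keys $\phi_j\pm e_j-ae_h$ with skill $\mathsf A$. The best score in group $j$ is
$$\langle\phi_j,x\rangle+\max\{0,|x_j|-ax_h\}.$$

Let $x\in C_{\sigma,i}$. We have $\langle\phi_j,c_{\sigma,i}\rangle=\big(i^2-(i-j)^2\big)/2$. Since $|\phi_j|\le2n/\kappa$, passing from the center to $x$ changes this by at most $1/8$. So the first term is largest at $j=i$, by at least $1/4$. The second term lies in $[0,1/4)$, so group $i$ wins.

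Within group $i$, skill $\mathsf A$ wins when $|x_i|-ax_h=\langle\nu,x\rangle$ is positive, and $\mathsf B$ wins when it is negative. Thus this inner-product bank has $F=1$. In particular, the required skill depends only on the direction of $x$. The keys do not use $e_w$, so Lemma 2 gives (a).

**Part (c).** By (2), the key $z'$ retrieved at any task $x$ satisfies
$$z'_h\ge\langle z',x\rangle-0.26\ge0.8\cdot0.99-0.26>\tfrac12.\tag{3}$$
Let $z^\sigma$ be the key ranked first at the vertex $v_\sigma$.

*Claim. If $\sigma_iz^\sigma_i\le0$, the bank solves at most a fraction $1/2+\varepsilon$ of $C_{\sigma,i}$.*

Let $z'$ be retrieved at $x\in C_{\sigma,i}$. Each of the two keys is best at its own point, so $\langle z^\sigma-z',v_\sigma-x\rangle\ge0$. Also $v_\sigma-x=a\sigma_ie_i+\zeta$ with $|\zeta|\le a^2/8$. It follows that
$$\sigma_iz'_i\le\sigma_iz^\sigma_i+2|\zeta|/a\le a/4.$$
Together with (3), this gives $\langle\nu,z'\rangle\le-a/4$.

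Move each solved point $x$ of the upper half to $x+\lambda z'$, where $z'$ is its retrieved key and $\lambda=\eta|\nu|/|\langle\nu,z'\rangle|\le5\eta/a$. This lowers $r$ by exactly $\eta$. By Lemma 1 the new point retrieves the same item, whose skill is $\mathsf A$. The map is a translation on the region of each item, and different items have disjoint images. It therefore preserves volume.

The image lies in the lower half whenever $|\xi|\le s-5\eta/a=(1-\varepsilon/d)s$. This condition fails on at most a fraction $\varepsilon$ of the upper half. Normalize the cylinder to have volume one, and let $u$ be the solved volume in its upper half. The lower half then has unsolved volume at least $u-\varepsilon/2$. This proves the claim.

Let $\pi_0=\Pr(\sigma_iz_i^\sigma>0)$, and let $\operatorname{sgn}z\in\{\pm1\}^n$ record the signs of the first $n$ coordinates of $z$, with $\operatorname{sgn}0=1$. The standard bound on the maximum of $N$ Rademacher sums gives
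$$\pi_0\le\frac12+\frac1{2n}\,\mathbb E\max_z\langle\sigma,\operatorname{sgn}z\rangle\le\frac12+\frac{\sqrt{2n\ln N}}{2n}.$$
By the claim, $F\le\frac12+\varepsilon+\frac{\pi_0}2$, which is (c). ∎

### A.3 Proof of Theorem 2

The required skill will be a narrow sector in one of many planar projections, and a tiny rotation of the task will change which projection matters. Sliding shows that a useful key must be almost parallel to the task in the relevant projection. A tiny rotation barely changes the retrieved keys. Hence some key must be almost parallel to the task in many projections, and therefore in the whole space.

Fix $n\ge3$ and an integer $L\ge\max\{200,k,n+1\}$. Let $x=(y,w)$ be standard Gaussian in $\mathbb R^n\times\mathbb R$. For a unit key $z\in\mathbb R^{n+1}$, write $\bar z$ for its first $n$ coordinates. If a bank has fewer than $k$ items, replace $k$ by its size.

**Lemma 3 (Near ties involve nearby keys).** *Fix a cosine bank and $\tau>0$. Let $z_{(k)}$ be the key ranked $k$-th at $x$. Let $r(x)$ be the largest value of $|z-z_{(k)}|$ over unretrieved items with $\langle z,x\rangle\ge\langle z_{(k)},x\rangle-\tau$, or $0$ if there are none. Then*
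$$\mathbb E\,r(x)\le4\big(\tau k\sqrt{n+1}\big)^{1/2}.$$

*Proof.* Let $\Phi(x)$ be the sum of the $k$ largest scores and $\Sigma(x)$ the sum of the retrieved keys. Let $z$ attain $r(x)$, with $z=z_{(k)}$ if there is no such item. Take an independent standard Gaussian $\xi$ and $\delta>0$. At $x+\delta\xi$ we may keep the same $k$ items or exchange $z_{(k)}$ for $z$. Therefore
$$\Phi(x+\delta\xi)\ge\Phi(x)+\delta\langle\Sigma(x),\xi\rangle-\tau+\delta\max\{0,\langle z-z_{(k)},\xi\rangle\}.$$
Since $\Phi$ is positively homogeneous, taking expectations gives
$$\sqrt{1+\delta^2}\;\mathbb E\Phi\ge\mathbb E\Phi-\tau+\delta\,\mathbb Er/\sqrt{2\pi}.$$
As $0\le\mathbb E\Phi\le k\sqrt{n+1}$, we obtain $\mathbb Er\le\sqrt{2\pi}\,(\tau/\delta+\delta k\sqrt{n+1}/2)$. Now minimize over $\delta$. ∎

For unit vectors $f_j,g_j\in\mathbb R^n$ put
$$M_jy=(\langle f_j,y\rangle,\langle g_j,y\rangle)\in\mathbb R^2,\qquad \omega_j(y,v)=\det(M_jy,M_jv).$$
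The form $\omega_j$ is bilinear and alternating, and $|\omega_j(y,v)|\le|y||v|$. Write $|y\wedge v|=|y||v|\sin\angle(y,v)$.

**Lemma 4 (Projections that detect angles).** *There are $J=L^6$ such maps $M_0,\dots,M_{J-1}$, each of rank two, with the following property. For all linearly independent $y,v$, at most $J/L^2$ indices satisfy $|\omega_j(y,v)|\le L^{-7}|y\wedge v|$.*

*Proof.* Since $\omega_j$ is alternating, it suffices to treat orthonormal $y,v$. Choose all $f_j,g_j$ independently and uniformly, so that the maps almost surely have rank two. We have
$$\omega_j(y,v)=\big\langle g_j,\ \langle f_j,y\rangle v-\langle f_j,v\rangle y\big\rangle,$$
and the second vector has length at least $|\langle f_j,y\rangle|$. Two uses of (1) give
$$\Pr(|\omega_j(y,v)|\le L^{-6})\le2L^{-3}\sqrt n\le L^{-2}/2.$$
By Hoeffding's inequality, this event occurs for more than $J/L^2$ indices with probability at most $e^{-L^2/2}$.

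The orthonormal pairs have an $L^{-7}$-net of size at most $(4L^7)^{2n}\le e^{16L\ln L}<e^{L^2/2}$. So some choice of maps works for every pair in the net. Moving a pair to the net changes $\omega_j$ by at most $2L^{-7}$, and $3L^{-7}\le L^{-6}$. ∎

**The required skill.** Divide the plane into $L^{38}$ equal sectors, numbered in order, with unit bisectors $p_i$. Let $i(y)$ be the sector containing $(y_1,y_2)$, and put $j(y)=i(y)\bmod J$. Divide a second copy of the plane into $L^{18}$ equal sectors, with unit bisectors $p'_l$. Let $l(y)$ be the sector containing $M_{j(y)}y$. The task requires the skill $(j(y),l(y))$.

For each pair $(i,l)$, with $j=i\bmod J$, take an item with skill $(j,l)$ and key
$$(p_i,0,\dots,0)+\beta M_j^{\top}p'_l\in\mathbb R^n.\tag{4}$$
This is an inner-product bank of $L^{56}$ items. For almost every $y$, the item $(i(y),l(y))$ is ranked first once $\beta>0$ is small enough. So the probability of ranking the required skill first tends to one as $\beta\downarrow0$.

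**Proposition 1.** *Take any cosine bank of $N$ items in $\mathbb R^{n+1}$. The probability that some retrieved item has the required skill and satisfies $|\bar z|\ge L^{-2}$ is at most $9/L+NL^{1-n}$.*

*Proof.* Call a key *aligned* at $x$ if $|\omega_{j(y)}(y,\bar z)|\le L^{-12}$. Markov's inequality gives $\Pr(|x|>L)\le1/L$.

*Step 1: keys that are not aligned.* Fix an item with key $z$ and skill $(j,l)$, and let $U$ be the set where it is retrieved. Let $S\subseteq U$ consist of the points at which $|x|\le L$, this skill is required, and $z$ is not aligned.

Consider a line parallel to $z$ that meets $S$. Along it $\omega_j(y,\bar z)$ is constant and nonzero. Thus $M_jy$ moves on a straight line that misses the origin, and its angle is monotone. While $|x|\le L$, its angular speed is
$$\frac{|\omega_j(y,\bar z)|}{|M_jy|^2}\ge\frac{L^{-12}}{2L^2}.$$
Sector $l$ has angle $2\pi L^{-18}$. So the line meets $S$ in a set of length at most $4\pi L^{-4}$.

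By Lemma 1, $S+\lambda z\subseteq U$ for $\lambda\ge0$. For $\lambda\le1/(2L)$ and $|x|\le L$, the Gaussian density at $x+\lambda z$ is at least half of that at $x$. By Fubini's theorem,
$$\frac{\Pr(S)}{4L}\le\int_0^{1/(2L)}\Pr(S+\lambda z)\,d\lambda\le4\pi L^{-4}\Pr(U).$$
The probabilities $\Pr(U)$ sum to $k\le L$ over all items. Hence the probabilities $\Pr(S)$ sum to at most $16\pi L^{-2}\le1/L$. Including the event $|x|>L$, keys that are not aligned contribute at most $2/L$.

*Step 2: aligned keys.* Let $\mathcal E$ be the set of $x$ at which some retrieved key is aligned and has $|\bar z|\ge L^{-2}$. For $s=0,\dots,J-1$, obtain $x^s=(y^s,w)$ by rotating the first two coordinates through the angle $2\pi sL^{-38}$. Each $x^s$ is standard Gaussian. Since $J$ divides $L^{38}$, the indices $j(y^s)$ almost surely take each of the $J$ values once.

Apply Lemma 3 with $\tau=L^{-30}$. Call $x$ *typical* if

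- $|x|\le L$ and $|y|\ge1/L$;
- $r(x)\le L^{-13}$;
- $\sin\angle(y,\bar z)\ge1/L$ for every key with $\bar z\ne0$.

The first condition fails with probability at most $2/L$. The second fails with probability at most $4/L$, by Lemma 3 and Markov's inequality. The third fails with probability at most $NL^{1-n}$, by (1).

Let $x$ be typical, and suppose that $x^s\in\mathcal E$ with witness $z'$. We have $|x^s-x|\le2\pi L^{-31}\le\tau/2$. Every score changes by at most $\tau/2$ between $x^s$ and $x$, and so does the $k$-th largest score. Hence $\langle z',x\rangle\ge\langle z_{(k)},x\rangle-\tau$. By the second condition, some key $z$ retrieved at $x$ satisfies $|z-z'|\le L^{-13}$.

This key has $|\bar z|\ge L^{-2}/2$, so $|y\wedge\bar z|\ge L^{-4}/2$. With $j=j(y^s)$,
$$|\omega_j(y,\bar z)|\le|\omega_j(y^s,\bar z')|+|y^s-y|+|y|\,|z-z'|\le3L^{-12}\le L^{-7}|y\wedge\bar z|.$$
By Lemma 4, each of the $k$ keys retrieved at $x$ accounts for at most $J/L^2$ values of $s$. Therefore
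$$\Pr(\mathcal E)=\mathbb E\,\frac1J\sum_s\mathbf 1\{x^s\in\mathcal E\}\le\frac6L+NL^{1-n}+\frac k{L^2}\le\frac7L+NL^{1-n}.$$
Adding Step 1 completes the proof. ∎

**Proof of Theorem 2(a).** Take $n=d$ and use $y$ as the task. The bank (4), with $\beta$ small, is the inner-product bank. Regard a cosine bank in $\mathbb R^n$ as a bank in $\mathbb R^{n+1}$ whose keys have last coordinate zero. All keys then have $|\bar z|=1$, and Proposition 1 applies. ∎

**Proof of Theorem 2(b).** Take $n=d-1$ and condition $x$ on $y_1>|w|$, an event of probability $1/4$. Lemma 2 applied to (4) gives the cosine bank of $K$ items.

If $k$ items have key $e_1$, every retrieved key has score at least $y_1$. A key with $|\bar z|<L^{-2}$ has score at most $|w|+|y|L^{-2}$. On the conditioning event it can be retrieved only if $|x|>L$ or $|w|<y_1\le|w|+1/L$. These events have total Gaussian probability at most $2/L$. Proposition 1 now gives $F\le4(11/L+NL^{2-d})$. ∎

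### A.4 Proofs of the repair bounds and the sizing rule

**Proof of Theorem 3(a).** Append two copies of $\mathcal B^\star$, with keys shifted by $Te_1$ and by $-Te_1$. Suppose $x_1\neq0$. For large $T$, all items of one copy outrank all other items, and they keep their original order. So $F(\mathcal B\cup P)\to F(\mathcal B^\star)$ as $T\to\infty$. ∎

**Proof of Theorem 3(b).** Normalize tasks to unit length and put $\gamma=\varepsilon/(\Lambda K^2\sqrt d)$. Take a $\gamma$-net of the sphere with at most $(3/\gamma)^d$ points. For each old key $z$, choose a unit vector $u\perp z$ and add the two points $z\cos\beta\pm u\sin\beta$. Call all these points *sites*. At each site append $k$ items with that key, carrying in order the skills that $\mathcal B^\star$ retrieves there.

If $\langle u,x\rangle\ne0$, one of the two sites next to $z$ strictly outranks $z$ for all small $\beta>0$. Choose $\beta$ so that, with probability at least $1-\varepsilon/2$, there is a unique best site and it outranks every old key. That site is within $\gamma$ of $x$ and supplies the whole context.

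The ranking of $\mathcal B^\star$ changes only across at most $K^2/2$ hyperplanes through the origin. By (1), $x$ is within $\gamma$ of one of them with probability at most $\Lambda K^2\gamma\sqrt d/2=\varepsilon/2$. Otherwise $\mathcal B^\star$ gives the same context at $x$ and at the site. The two banks therefore give the same context with probability at least $1-\varepsilon$. ∎

**Proof of Corollary 1.** Apply Theorem 3 with $\varepsilon=\rho$ and $\Lambda=4$. The proposal has at most $2K$ items for inner-product banks. For cosine banks it has at most $L[(K^2L^{3/2})^d+2K]\le K^{3d}$ items. If it is rejected, then $F(\mathcal B)>F(\mathcal B^\star)-2\rho$. This gives both upper bounds.

For the lower bound, take the tasks of Theorem 2(b), whose density is at most $4$, and add one general skill. Set $q=1$ if the context contains the skill $(j(y),l(y))$. Otherwise set $q=2\rho$ if it contains the general skill, and $q=0$ if it does not. Then $\mathrm{OPT}_K\ge1-1/L$.

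Let $\mathcal B$ consist of $k$ items with key $e_1$ and the general skill. It gains $2\rho$ over the empty bank, so it is accepted. An extension by at most $L^{d-4}$ items has $N\le L^{d-3}$. By Theorem 2(b), its value is at most $2\rho+48/L<3\rho$. So $\mathcal B$ is $L^{d-4}$-stationary, although $F(\mathcal B)=2\rho<\mathrm{OPT}_K-2\rho$. ∎

### A.5 Proof of Theorem 4

**Part (a).** Fix $\varepsilon>0$. Approximate the functions $q(\cdot,\alpha)$ in $L^1(\mathcal D)$ by continuous functions, and triangulate the sphere finely. This gives simplicial cones $C_1,\dots,C_T$, which partition the tasks up to a null set, and skills $\alpha_1,\dots,\alpha_T$ with
$$\sum_i\mathbb E[q(x,\alpha_i)\mathbf 1_{C_i}]\ge F^\star-\varepsilon.$$

Let the current bank $\mathcal B$ have $N$ items. For an item $(z,\alpha)$ retrieved on a set $V$ of positive probability, put
$$\Gamma(z,i)=\mathbb E\big[(q(x,\alpha_i)-q(x,\alpha))\mathbf 1_{V\cap C_i}\big].$$
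There are at most $NT$ such numbers, and their sum is at least $F^\star-\varepsilon-F(\mathcal B)$.

Write $C_i=\{x:\langle u_j,x\rangle>0,\ 1\le j\le d\}$, and propose the $d$ items
$$(z+\beta u_1,\ \alpha_i),\qquad (z+\beta(u_1-u_j),\ \alpha)\quad(2\le j\le d).$$
For almost every $x\notin V$, nothing changes once $\beta>0$ is small. For almost every $x\in V$, the first new item wins exactly when $x\in C_i$, and otherwise the retrieved skill is still $\alpha$. So the gain tends to $\Gamma(z,i)$ as $\beta\downarrow0$.

The empty proposal has gain zero, so $F$ never decreases. If the initial bank has $N_0$ items, the gain in round $t$ is at least
$$\frac{F^\star-\varepsilon-F(\mathcal B_t)}{2T(N_0+dt)}.$$
If $\lim_tF(\mathcal B_t)<F^\star-\varepsilon$, these gains have infinite sum, which is impossible. Since $\varepsilon$ was arbitrary, the limit is $F^\star$.

**Part (b).** Let tasks be uniform, and let $C$ be a cap of angular radius $1/10$. Put $q(x,\mathsf A)=1/2$ everywhere. Put $q(x,\mathsf B)=1/2+\delta$ on $C$ and $0$ elsewhere. Start with one item of skill $\mathsf A$.

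After at most $d-1$ additions, some unit vector $v$ is orthogonal to all differences of keys. The region $W$ that retrieves $\mathsf B$ is then a union of meridians from $v$ to $-v$. Each meridian meets $C$ in an arc of length at most $1/5$. Hence $\Pr(W\setminus C)\ge c_d\Pr(W)$, where $c_d\in(0,1]$ depends only on $d$. With $\delta=c_d/2$, the gain $\delta\Pr(W\cap C)-\frac12\Pr(W\setminus C)$ is at most zero.

**Part (c).** All distances in this part are angular. Fix a unit vector $p$ and put $m=2db^2$. Choose points $c_1,\dots,c_m$ at distance $1$ from $p$ and within $0.1$ of each other, with any $d$ of them linearly independent. A generic choice works because $d\ge3$. Let $z_i$ be the point at distance $2$ from $p$ on the geodesic through $c_i$. The bank consists of $(p,\mathsf A)$ and the items $(z_i,\mathsf B)$.

The point $c_i$ is at distance $1$ from $p$ and from $z_i$. By the strict triangle inequality, it is farther from every other key. Choose disjoint caps $C_i$ around the $c_i$, of a common radius below $0.05$, so small that

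- only $p$ and $z_i$ are retrieved on $C_i$, each on half of it;
- no hyperplane through the origin meets $d$ of the caps.

Let $x_0$ be the midpoint of $p$ and $c_1$, and put $r=0.05$. Let $I$ and $O$ be the caps around $x_0$ of radii $r$ and $4r$. The bank retrieves $\mathsf A$ throughout $O$.

Half of the task mass is uniform on $\bigcup_iC_i$, where each task requires the skill that it currently retrieves. The other half is uniform on $O$. There $q(x,\mathsf A)=1/2$, while $q(x,\mathsf B)$ equals $1/2+\delta$ on $I$ and $0$ on $O\setminus I$. We take $\delta=(\sin r)^{d-2}/2$. The bank is suboptimal on $I$, so $F<F^\star$. Now consider a proposal of at most $b$ items.

*Case 1: some new key is within $5r$ of $x_0$.* That key is within $0.9$ of every point of $\bigcup_iC_i$, while old keys are at least $0.95$ away. So only new items are retrieved there. Their bisecting hyperplanes meet fewer than $db^2=m/2$ caps. Every other cap receives a single skill and loses half of its value. The loss is at least $1/8$, which exceeds any gain on $I$.

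*Case 2: no new key is within $5r$ of $x_0$.* Move each point of $I$ that retrieves $\mathsf B$ a distance $3r$ along the geodesic toward its key. It lands in $O\setminus I$ and, by Lemma 1, retrieves the same item. The map is injective off a null set. At distance $\varphi\ge4r$ from the key, it multiplies area by
$$\Big(\frac{\sin(\varphi-3r)}{\sin\varphi}\Big)^{d-2}\ge(\sin r)^{d-2}=2\delta.$$
The loss on $O\setminus I$ is therefore at least the gain on $I$. No gain is possible on $\bigcup_iC_i$, so the proposal does not improve the bank. ∎
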